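\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\trp}{\mathtt t^+}
\newcommand{\trm}{\mathtt t^-}
\newcommand{\M}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Fully discrete controllability from thin sets]{Controllability of fully discrete parabolic equations from Frostman measures of codimension less than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

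\begin{abstract}
We study the implicit Euler finite-difference scheme for a parabolic equation on a box of $\mathbb R^d$, with diagonal Lipschitz diffusion and a bounded space-time potential. We prove $\phi$-null controllability when the control acts through a measure on the nodes that satisfies mesh-uniform Frostman conditions, with any exponent larger than $d-1$ in space and any positive exponent in time. The controlled nodes and time levels may thus form a vanishing proportion of the grid. The density of the control with respect to the measure is bounded uniformly in $h$ and $\Delta t$, which must be small but need not be related. The final state is exponentially small in a negative power of $h^2+\Delta t$, which we do not compute in general. The spatial exponent $d-1$ cannot be allowed. For open control regions the result contains a theorem of P\'erez. The proof combines a local Carleman estimate with the asymptotic behavior of Gaussian norms of discrete solutions.
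\end{abstract}
\maketitle

\section{Introduction}
Fix $d\geq1$, $T>0$ and a box $\Omega=\prod_{i=1}^d(0,L_i)$. We are interested in discretizations of the control system
\begin{equation}\label{continuous}
\begin{cases}
\partial_ty-\sum_{i=1}^d\partial_{x_i}(\gamma_i\partial_{x_i}y)+ay=b\,v&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $v$ is the control and $b\geq0$ describes where and when it acts. If $b$ is the indicator function of an open set $\omega\subset\Omega$, null controllability goes back to \cite{LR,FI}. Much smaller sets are now known to suffice. The heat equation is controllable from space-time sets of positive measure \cite{AEWZ} and observable from spatial sets of Hausdorff dimension larger than $d-1$ \cite{GLMO}. Autonomous operators with Lipschitz coefficients and sets of dimension close to $d$ are treated in \cite{BM}. For the Laplacian with a bounded time-dependent potential, space-time sets of positive measure were reached recently in \cite{WZ}.

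Discretization creates non-observable solutions, even for open control regions \cite{Z}. For thin sets they are easy to build. Take $\Omega=(0,1)^d$, $\gamma_i=1$, $a=0$, and let $1/h$ and $j$ be powers of two with $2\leq j\leq 1/(2h)$. The function
\[
e_j(x)=\sin(\pi jx_1)\prod_{i\geq2}\sin(\pi x_i)
\]
is an eigenfunction of the finite-difference operator $-\Delta_h$, with eigenvalue $\lambda\leq Cj^2$. It vanishes on the hyperplanes $x_1\in\mathbb Z/j$. Suppose that the control acts only on these hyperplanes and that $y_0=e_j$. Then, for every control, the implicit Euler scheme gives
\begin{equation}\label{example}
\|y(T)\|\geq(1+\lambda\Delta t)^{-T/\Delta t}\|y_0\|\geq e^{-CTj^2}\|y_0\|.
\end{equation}
One therefore asks for uniformly bounded controls that lead to a final state of size $\sqrt\phi$, where $\phi$ tends rapidly to zero with the discretization parameters. This is $\phi$-null controllability; see \cite{B}.

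This property was proved for space discretizations in \cite{BHLR10,BLR,BJW} and for time discretizations in \cite{BHS}. Fully discrete systems were treated in \cite{BHLR11} in the autonomous case, and in \cite{GCHS} for time-dependent potentials in dimension one. P\'erez \cite[Theorem 1.1]{P} considered the scheme studied below in arbitrary dimension and obtained $\phi=\exp(-c\,h^{-\min\{m/4,1\}})$ under the condition $\Delta t\leq T^{-2}h^m$, $m\geq1$. For the heat operator with a bounded potential, L\"u and Wang \cite{LW} removed the relation between the two steps and obtained $\phi=\exp(-c\min\{h^{-4/5},\Delta t^{-2/5}\})$. The control regions in these works are open sets.

In this work we replace the open set by a condition of dimension. The control may act on about $h^{-(d-1+\alpha)}$ nodes and at about $\Delta t^{-\kappa}$ time levels, for any $\alpha,\kappa\in(0,1]$. The nodes may change arbitrarily from one level to the next. We only require that the nodes and the levels do not cluster more than sets of these dimensions do.

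\subsection{Discrete setting and main result}
We use the notation of \cite{P}. Assume that $L_i/h$ and $T/\Delta t$ are integers. Let $\M=\Omega\cap h\mathbb Z^d$, $\partial\M=\partial\Omega\cap h\mathbb Z^d$, $\Nc=\{\Delta t,2\Delta t,\dots,T\}$ and $\Nc^*=\Nc-\Delta t/2$. Set
\[
D_iu(x)=\frac{u(x+\frac h2e_i)-u(x-\frac h2e_i)}h,\qquad
\mathtt t^\pm u(t)=u(t\pm\tfrac{\Delta t}2),\qquad D_t=\frac{\trp-\trm}{\Delta t},
\]
where from now on $(e_i)$ is the canonical basis. Discrete integrals are sums multiplied by $h^d$ in space and by $\Delta t$ in time. We write $\|\cdot\|_Q$ for the discrete $L^2$ norm over the nodes of $Q$, and $\|\cdot\|_\infty$ for the maximum norm. Throughout, $|x|=\max_i|x_i|$, and $B(x,r)=x+[-r,r)^d$ is the cube of center $x$ and radius $r$. All functions are real valued.

The controlled system is
\begin{equation}\label{controlled}
\begin{cases}
D_ty-\sum_{i=1}^dD_i(\gamma_iD_i\trp y)+\trp(ay)=b\,v&\text{in }\M\times\Nc^*,\\
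y=0\ \text{on }\partial\M,\qquad y(0)=y_0.
\end{cases}
\end{equation}
Here $a$ is any function on $\M\times\Nc$. For some $c_0\geq1$, the functions $\gamma_i$ are $c_0$-Lipschitz on $\overline\Omega$ and satisfy $c_0^{-1}\leq\gamma_i\leq c_0$.

\medskip\noindent\textbf{Assumption.} Let $\alpha,\kappa\in(0,1]$ and $A\geq1$. We suppose that
\[
b(x,t)=\frac{\nu(t)\,\mu_t(x)}{h^d\Delta t},
\]
where $\nu$ is a probability measure on $\Nc^*$ and, whenever $\nu(t)>0$, $\mu_t$ is a probability measure on $\M$. These measures satisfy the Frostman conditions
\begin{align}
\mu_t(B(x,r))&\leq A\,r^{d-1+\alpha}&&\text{for all }x\in\mathbb R^d,\ r\geq h,\label{Fx}\\
\nu(I)&\leq A\,(|I|/T)^\kappa&&\text{for all intervals $I$ of length }|I|\geq\Delta t.\label{Ft}
\end{align}

\begin{theorem}\label{main}
There exist $\beta\in(0,1/2]$, depending only on $d,c_0,\alpha$, and $C,c>0$, depending only on $\Omega,c_0,\alpha,\kappa,A$, with the following property. Let $b$ satisfy \eqref{Fx}--\eqref{Ft}, set
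\[
\Theta:=1+\frac1T+\|a\|_\infty^{2/3},\qquad \Lambda:=(h^2+\Delta t)^{-\beta},\qquad
\phi:=\exp\big(-cT^\kappa\Lambda^{1+\kappa}\big),
\]
and assume $\Lambda\geq C\Theta$. Then for every $y_0$ there is a control $v$ such that
\begin{equation}\label{bounds}
\|v\|_\infty\leq e^{C\Theta+2T\|a\|_\infty}\|y_0\|_\M,\qquad
\|y(T)\|_\M\leq e^{2T\|a\|_\infty}\sqrt\phi\,\|y_0\|_\M .
\end{equation}
The statement holds with $\beta=1/2$ if, in addition,
\begin{equation}\label{open}
\text{each $\mu_t$ is at least $h^d/A$ at all nodes of some cube $B(x_t,1/A)\subset\Omega$.}
\end{equation}
\end{theorem}

\begin{remark}
Since $b$ has integral one, the source $bv$ has uniformly bounded $L^1$ norm. This is the discrete counterpart of a control which is a measure. For example, let $\Omega=(0,1)^d$ and $h=3^{-l}$. One may take $\mu_t$ uniform on the nodes whose first coordinate lies in the middle-third Cantor set, with $\alpha=\log2/\log3$.

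The case $\alpha=\kappa=1$ covers every subset of $\M\times\Nc^*$ that contains a proportion $\delta$ of the grid. Take $\nu$ uniform on the levels at which the subset contains a proportion at least $\delta/2$ of $\M$, and $\mu_t$ uniform on the corresponding slice. Then $A$ depends only on $\delta$ and $\Omega$, and $bv$ itself is uniformly bounded.
\end{remark}

\begin{remark}\label{sharp}
The threshold $d-1$ is sharp. The uniform measure on the nodes of the hyperplanes used in \eqref{example} satisfies $\mu(B(x,r))\leq Cr^{d-1}(r+1/j)$ for $r\geq h$. For $j=2$ it satisfies \eqref{Fx} with $\alpha=0$, and $y(T)$ stays away from zero as $h,\Delta t\to0$. For $j\simeq h^{-\alpha}$ it satisfies \eqref{Fx}, and $\|y(T)\|\geq\exp(-CTh^{-2\alpha})\|y_0\|$. Hence the exponent in the first part of Theorem \ref{main} cannot exceed $\alpha/2$.
\end{remark}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 1.1]{P}. For an open set $\omega$, take $\nu$ uniform and $\mu_t$ uniform on $\omega\cap\M$. Then, for small $h$, \eqref{Fx}, \eqref{Ft} and \eqref{open} hold with $\alpha=\kappa=1$. We get $\phi=\exp(-cT/(h^2+\Delta t))$, and the $L^2$ norm of $bv$ is at most $CT^{-1/2}\|v\|_\infty$.

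Put $m'=\min\{m/4,1\}$. The hypotheses of \cite{P} require that $\Theta h^{m'}$ be small and that $\Delta t\leq T^{-2}h^m$, so that $\Delta t\leq\Theta^2h^{4m'}\leq h^{2m'}$. They therefore give $\Lambda\geq h^{-m'}/2\geq C\Theta$ and $T\Lambda^2\geq h^{-m'}/2$. For open regions and autonomous semi-discrete equations, remainders $e^{-c/h^2}$ were already known \cite{BHLR10,BJW}. Our main point is the first part of the theorem.
\end{remark}

Theorem \ref{main} is dual to a relaxed observability inequality for the adjoint system
\begin{equation}\label{adjoint}
\begin{cases}
D_tq+\sum_{i=1}^dD_i(\gamma_iD_i\trm q)-a\,\trm q=0&\text{in }\M\times\Nc,\\
q=0\ \text{on }\partial\M,\qquad q(T+\Delta t/2)=q_T.
\end{cases}
\end{equation}
The condition $\Lambda\geq C\Theta$ implies $\Delta t\|a\|_\infty\leq1/2$, so both systems are uniquely solvable. Summation by parts gives
\begin{equation}\label{duality}
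\int_{\M\times\Nc^*}b\,v\,q=\langle y(T),q_T\rangle-\langle y_0,\trp q(0)\rangle .
\end{equation}

Several ideas of the proof come from the continuous theory. Convexity of Gaussian norms and its link with doubling are due to Poon \cite{Po} and Escauriaza, Fern\'andez and Vessella \cite{EFV}. The subdivision of cubes and the simplex lemma were introduced for elliptic equations by Logunov \cite{L} and applied to thin sets by Logunov and Malinnikova \cite{LM}. We count scales as in \cite{CNV}. Wang and Zhang \cite{WZ} also reduce a Gaussian frequency on a time slice, by a different argument and for sets of positive measure. The passage from one time to a set of times is a variant of the telescoping method of \cite{PW,AEWZ}. On the grid, convexity holds only approximately and only in a limited range of scales. We deal with this by comparing a fixed number of scales at a time and proving a parabolic simplex lemma for the limit of the Gaussian norms.

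Section \ref{sec:weighted} contains the weighted estimates and the statement of the Carleman estimate. Section \ref{sec:asymp} studies the asymptotic behavior of Gaussian norms. In Section \ref{sec:obs} we prove the observability inequality and Theorem \ref{main}. Section \ref{sec:concl} contains concluding remarks, and the Carleman estimate is proved in Section \ref{sec:proof}.

\section{Weighted estimates on the lattice}\label{sec:weighted}
Write $k=\Delta t$ and
\[
\partial u(t)=\frac{u(t)-u(t-k)}k,\qquad \nabla_iu(x)=\frac{u(x+he_i)-u(x)}h,
\]
\[
\Ac=-\sum_iD_i(\gamma_iD_i\,\cdot),\qquad \Pc=\partial+\Ac+a .
\]
If $q$ solves \eqref{adjoint}, then $u(t)=q(T+k/2-t)$ solves $\Pc u=0$, with the potential reversed in time. Extend $u$ by odd reflections across the faces of $\Omega$, and $\gamma_i,a$ by even reflections, with $a=0$ on the faces. Then $\Pc u=0$ on all of $h\mathbb Z^d$. Indeed, at a node of a reflecting hyperplane the two normal contributions cancel and all other terms vanish. The extension is periodic, and the bounds on the coefficients are unchanged. A norm without subscript is taken over the whole lattice.

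We shall translate the lattice and \emph{dilate it by} $\ell\geq1$, which means that lengths are multiplied by $\ell$ and times by $\ell^2$. The equation keeps its form, with $h,k,a,\operatorname{Lip}\gamma$ replaced by $\ell h,\ell^2k,\ell^{-2}a,\ell^{-1}\operatorname{Lip}\gamma$. For neighboring nodes $x\sim y$, let $\gamma_{xy}$ be the diffusion coefficient of their edge.

\begin{lemma}\label{energy}
Let $\vartheta>0$ and let $\Psi$ be a real weight. Assume that, at every $x$ with $u(x,t)\neq0$,
\begin{equation}\label{HJ}
\sum_{y\sim x}\gamma_{xy}\frac{\cosh(\Psi(y,t)-\Psi(x,t))-1}{h^2}+\|a\|_\infty+\vartheta\leq\frac{1-e^{-2k\partial\Psi(x,t)}}{2k}.
\end{equation}
Then, provided the sums involved converge absolutely, $f=e^{-\Psi}u$ satisfies
\[
\|f(t)\|^2+\frac{2k}{c_0}\|\nabla f(t)\|^2\leq\|f(t-k)\|^2+\frac k{2\vartheta}\|e^{-\Psi}\Pc u(t)\|^2 .
\]
\end{lemma}
\begin{proof}
Multiply $\Pc u(t)$ by $2ke^{-2\Psi(t)}u(t)$ and integrate in space. The time difference contributes
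\[
2\|f(t)\|^2-2\langle f(t-k),e^{-k\partial\Psi}f(t)\rangle\geq\|f(t)\|^2-\|f(t-k)\|^2+\int(1-e^{-2k\partial\Psi})f(t)^2 .
\]
On an edge $x\sim y$, with $\delta=\Psi_y-\Psi_x$, we have
\begin{align*}
(u_x-u_y)(e^{-2\Psi_x}u_x-e^{-2\Psi_y}u_y)&=f_x^2+f_y^2-2f_xf_y\cosh\delta\\
&\geq(f_x-f_y)^2-(\cosh\delta-1)(f_x^2+f_y^2).
\end{align*}
Young's inequality and \eqref{HJ} give the result.
\end{proof}

\begin{corollary}\label{local}
There is $C=C(d,c_0)\geq4$ with the following property. Let $h\leq1$, $k\leq1/C$ and $\|a\|_\infty\leq1$. Let $u$ be bounded in $x$ and solve $\Pc u=0$ after the grid time $t_1$. Then, for $t\geq t_1$,
\begin{equation}\label{expweight}
\|e^{-|x|}u(t)\|^2+k\sum_{t_1<t'\leq t}\|e^{-|x|}\nabla u(t')\|^2\leq Ce^{C(t-t_1)}\|e^{-|x|}u(t_1)\|^2 .
\end{equation}
If $t_1\in[-2,-1]$, then for every $R\geq1$,
\begin{equation}\label{smoothing}
\max_{|t|\leq1/2}\|\nabla u(t)\|^2_{B(0,R)}+k\sum_{|t|\leq1/2}\|\partial u(t)\|^2_{B(0,R)}\leq C_R\|e^{-|x|}u(t_1)\|^2 .
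\end{equation}
\end{corollary}
\begin{proof}
For \eqref{expweight}, apply Lemma \ref{energy} with $\vartheta=1$ and $\Psi=|x|+C't$, where $C'$ is large, and use $e^{-\Psi}|\nabla u|\leq C(|\nabla f|+|f|)$.

For \eqref{smoothing}, let $\zeta$ be a smooth cutoff with bounded support in $x$. Choose it to vanish for $t\leq-1$ and to equal one for $t\geq-3/4$, $|x|\leq R+2$. We have
\begin{equation}\label{commutator}
[\Ac,\zeta]u(x)=u(x)\Ac\zeta(x)-\sum_{y\sim x}\gamma_{xy}\frac{\zeta(y)-\zeta(x)}h\,\frac{u(y)-u(x)}h .
\end{equation}
Hence $z=\zeta u$ solves $\partial z+\Ac z=F$, where the $L^2$ norm of $F$ over $t_1<t\leq1/2$ is controlled by \eqref{expweight}. Multiplying by $\partial z$ and summing up to time $t$ gives $k\sum\|\partial z\|^2+\langle\Ac z(t),z(t)\rangle\leq k\sum\|F\|^2$.
\end{proof}

We now introduce the Carleman weight. Put $g_i=\gamma_i(0)$ and $|X|_g^2=\sum_iX_i^2/g_i$. Given $N\geq1$, $p\in\mathbb R^d$, $\theta\in\mathbb R$ and a function $\psi$, set
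\begin{equation}\label{weight}
X=\frac xN,\qquad s=\theta-\frac tN,\qquad \Phi(x,t)=N\Big(\frac{|X-p|_g^2}{8s}+\psi(s)\Big).
\end{equation}

\begin{theorem}\label{carleman}
Let $R\geq2$ and $\eta>0$. There exist $\eps_c,C>0$, depending only on $d,c_0,R,\eta$, such that the following holds. Assume that $|p|\leq R$, that $\|\psi\|_{C^4}\leq R$ and $\psi''+\psi'/s\leq-\eta$ on $[1/(2R),2R]$, and that
\begin{equation}\label{small}
\max\{h,\ k,\ N^{-1},\ N\operatorname{Lip}\gamma,\ N\|a\|_\infty^2\}\leq\eps_c .
\end{equation}
Then every grid function $w$ supported in $\{|X|\leq R,\ 1/R\leq s\leq R\}$ satisfies
\[
\iint e^{-2\Phi}|w|^2\leq CN\iint e^{-2\Phi}|\Pc w|^2 .
\]
\end{theorem}
The proof is given in Section \ref{sec:proof}.

\section{Asymptotic behavior of Gaussian norms}\label{sec:asymp}
Let $K\geq1$. In this section $u$ is a periodic solution of $\Pc u=0$, defined at all grid times $t\in k\mathbb Z$ with $t\geq-1/K$, and $u(0)\neq0$. We call a cube $Q=B(x_Q,r)$ \emph{$N$-regular} if
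\begin{equation}\label{regular}
\|e^{-N|\cdot-x_Q|/r}u(t)\|\leq e^{N+N^2|t|/r^2}\|u(0)\|_Q\qquad\text{for all grid times }t\in[-1/K,0].
\end{equation}
This property is invariant under dilations and is preserved when $N$ increases. Taking $t=0$, we see that it implies
\begin{equation}\label{loss}
\|u(0)\|_{\{|x-x_Q|\leq Rr\}}\leq e^{(R+1)N}\|u(0)\|_Q\qquad(R>0).
\end{equation}
Set
\[
\eps(r,N):=\max\Big\{c_0r,\ \frac1N,\ \frac{hN}r,\ \frac{kN^2}{r^2},\ \frac{r^4\|a\|_\infty^2}{N^3},\ \frac{r^2K}N\Big\}.
\]
The aim of the section is the following result.

\begin{theorem}\label{subdivision}
There is $C_0=C_0(d,c_0)\geq2$ such that the following statements hold for every $N$-regular cube $Q=B(x_Q,r)$.
\begin{enumerate}
\item[(a)] Let $\rho\in(0,1]$. If $\eps(r,N)\leq\eps_0(d,c_0,\rho)$, then every cube $B(x',\rho r)$ with $|x'-x_Q|\leq2r$ is $C_0N$-regular.
\item[(b)] Let $\sigma,\eta\in(0,1)$. There are arbitrarily large integers $1/\rho$, depending only on $d,c_0,\sigma,\eta$, with the following property. Divide $Q$ into $\rho^{-d}$ cubes of radius $\rho r$. If $\eps(r,N)\leq\eps_0(d,c_0,\sigma,\eta,\rho)$, then at most $\rho^{-(d-1+\sigma)}$ of them fail to be $\eta N$-regular.
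\end{enumerate}
\end{theorem}

We shall argue by contradiction. Consider therefore a sequence of solutions and of $N$-regular cubes with $\eps(r,N)\to0$, in which all data except $d$ and $c_0$ may vary. The symbol $o(1)$ refers to this sequence. Move $x_Q$ to the origin, dilate by $N/r$ and normalize $\|u(0)\|_Q=1$. In the variable $X=x/N$ the cube becomes $B(0,1)$, and the left-hand side of \eqref{small} tends to zero.

Write $u_\tau=u(-k\lfloor N\tau/k\rfloor)$. This is defined at least for $\tau\leq1/\eps(r,N)$. On the whole time interval of \eqref{regular} we have
\begin{equation}\label{growth}
\|e^{-N|X|}u_\tau\|\leq e^{N(1+\tau)},\qquad\tau\geq0.
\end{equation}
Define
\[
G(p,\lambda,\tau):=\frac1N\log\big\|e^{-N|X-p|_g^2/(8\lambda)}u_\tau\big\|,\qquad
\mathcal D:=\{(p,\lambda,\tau):p\in\mathbb R^d,\ \lambda>0,\ 0\leq\tau\leq\lambda\}.
\]
By \eqref{growth} and the normalization,
\begin{equation}\label{trivial}
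G(p,\lambda,\tau)\leq1+\tau+|p|+2c_0\lambda\quad\text{on }\mathcal D,\qquad G(p,\lambda,0)\geq-\frac{dc_0(1+|p|)^2}{8\lambda}.
\end{equation}

\begin{proposition}\label{gauss}
On each compact subset of $\mathcal D$, the functions $G$ are eventually uniformly bounded and satisfy, uniformly,
\begin{equation}\label{mono}
G(p,\lambda,\tau)\leq G(p,\lambda',\tau')+o(1)\qquad\text{if }\tau'\geq\tau,\quad\lambda'\geq\lambda+\tfrac34(\tau'-\tau).
\end{equation}
Moreover, fix $p$, $0<s_1<s_2<s_3$ and $0\leq\theta\leq s_1$. Then $m(s)=G(p,s,s-\theta)$ satisfies
\begin{equation}\label{convex}
m(s_2)\leq\frac{\log(s_3/s_2)}{\log(s_3/s_1)}m(s_1)+\frac{\log(s_2/s_1)}{\log(s_3/s_1)}m(s_3)+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Choose $R\geq2$ so that the parameters in the statement satisfy $|p|\leq R$ and $1/R\leq\lambda\leq R$. In the proof we allow $1/(4R)\leq\lambda\leq R$ and $|\tau|\leq R$.

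Fix $M\geq1$. Let $\chi(X)$ be a smooth compactly supported cutoff equal to one for $|X|\leq R'$, and put $z=\chi u$. Use \eqref{growth} at $\tau=2R$, together with \eqref{expweight} and \eqref{commutator}. They show that, for $R'=R'(R,M)$ large, the functions $(1-\chi)u_\tau$ and $\Pc z=[\Ac,\chi]u$ have norm at most $e^{-(M+1)N}$ after multiplication by $e^{-N|X-p|_g^2/(8R)}$. For $\Pc z$ the norm is taken in space and in $|t|\leq RN+1$. Thus
\[
\widehat G(p,\lambda,\tau):=\frac1N\log\Big(\big\|e^{-N|X-p|_g^2/(8\lambda)}z_\tau\big\|+e^{-MN}\Big)=\max\{G(p,\lambda,\tau),-M\}+o(1).
\]
We first prove both inequalities for $\widehat G$. On the support of $\chi$ we have $\gamma_i=g_i+o(1)$, and rounding a time to the grid changes the weights below by bounded factors.

Since $\widehat G$ increases with $\lambda$, it is enough to prove \eqref{mono} for $\lambda'=\lambda+\frac34(\tau'-\tau)$. Fix $\vartheta>0$ and take
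\[
\Psi=\frac{N|X-p|_g^2}{8\lambda(t)}+2\vartheta t,\qquad\lambda(t)=\lambda-\frac34\Big(\tau+\frac tN\Big).
\]
On the support of $\chi$, the left- and right-hand sides of \eqref{HJ} are
\[
\frac{|X-p|_g^2}{16\lambda(t)^2}+\vartheta+o(1)\qquad\text{and}\qquad\frac{3|X-p|_g^2}{32\lambda(t)^2}+2\vartheta+o(1).
\]
So Lemma \ref{energy} applies to $z$. Summing it from $-N\tau'$ to $-N\tau$ gives \eqref{mono} with an additional error $C\vartheta R$. As $\vartheta$ is arbitrary, \eqref{mono} holds for $\widehat G$.

In particular $\widehat m(s)=\widehat G(p,s,s-\theta)$ is nondecreasing up to $o(1)$. Let $\psi_0$ be the affine function of $\log s$ that agrees with $\widehat m$ at $s_1$ and $s_3$. Its coefficients are bounded along the sequence. For small $\eta>0$ put
\[
\psi(s)=\psi_0(s)+\eta\log(s/s_1)\log(s_3/s),\qquad\text{so that}\quad\psi''+\psi'/s=-2\eta/s^2 .
\]
Let $\zeta(s)$ be smooth, compactly supported in $(s_1-\eta,s_3)$, and equal to one near $[s_1,s_3-\eta]$. Apply Theorem \ref{carleman} to $w=\zeta z$, for which $\Pc w=\zeta\Pc z+(\partial\zeta)z(t-k)$.

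On $[s_1-\eta,s_1]\cup[s_3-\eta,s_3]$ we have $\widehat m\leq\psi+C\eta+o(1)$. On the support of $\zeta$ we have $\psi\geq-M-C\eta$. Here $C$ does not depend on $\eta$. Therefore
\[
\iint e^{-2\Phi}|w|^2\leq e^{(C\eta+o(1))N}.
\]
The times with $s\in[s_2,s_2+\eta]$ form an interval of length $\eta N\to\infty$, on which $w=z$. At one of them we must have $\widehat m(s)\leq\psi(s)+C\eta+o(1)$. By monotonicity, $\widehat m(s_2)\leq\psi_0(s_2)+C\eta+o(1)$. This proves \eqref{convex} for $\widehat G$.

Finally, for the parameters in the statement, \eqref{mono} and \eqref{trivial} give
\[
\widehat G(p,\lambda,\tau)\geq\widehat G(p,\lambda/4,0)-o(1)\geq-C_R,
\]
with $C_R$ independent of $M$. For $M>C_R+1$ we get $\widehat G=G+o(1)$ there, and the proposition follows.
\end{proof}

By Tychonoff's theorem we may pass to a subnet along which $G$ converges pointwise on $\mathcal D$ to a finite function $\Gc$. From now on, $o(1)$ and the word ``eventually'' refer to this subnet. Put
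\[
m_{p,\theta}(s)=\Gc(p,s,s-\theta)\quad(s\geq\theta),\qquad m_p=m_{p,0}.
\]
These are nondecreasing convex functions of $\log s$. Let $n_p(s)\geq0$ be the right derivative of $m_p$ with respect to $\log s$; it is nondecreasing in $s$. We have
\begin{align}
m_p(s-\theta)&\leq m_{p,\theta}(s)\leq m_p(s+3\theta)&&(s>\theta),\label{timeshift}\\
m_p(s)&\leq m_{p'}(s')+\frac{dc_0|p-p'|^2}{2(s'-s)}&&(s'>s),\label{spaceshift}\\
n_p(s)&\leq\bar n&&(|p|\leq2,\ s\leq8),\label{nbar}
\end{align}
where $\bar n=\bar n(d,c_0)\geq1$. Indeed, \eqref{timeshift} is a case of \eqref{mono}. For \eqref{spaceshift}, put $\delta=(s'-s)/4$ and use
\[
\frac{|X-p'|_g^2}{s+\delta}\leq\frac{|X-p|_g^2}s+\frac{|p-p'|_g^2}\delta,\qquad\Gc(p',s+\delta,s)\leq m_{p'}(s').
\]
For \eqref{nbar}, use $n_p(8)\log2\leq m_p(16)-m_p(8)$, the inequality $m_p(8)\geq\Gc(p,2,0)$, and \eqref{trivial}.

The next lemma turns a bound on $n_p$ into regularity of small cubes. Cubes are described in the variable $X$.

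\begin{lemma}\label{criterion}
There is $C_1=C_1(d,c_0)\geq2$ with the following property. Let $|p|\leq2$, $n>0$ and $0<\rho\leq\min\{1,n^{3/2}\}$, and assume that
\begin{equation}\label{freq}
n_p(s)\leq n\max\{1,(ns/\rho^2)^{1/4}\}\qquad(0<s\leq8).
\end{equation}
Then, eventually, all cubes $B(p',\rho)$ with $|p'-p|\leq\rho/2$ are $C_1nN$-regular.
\end{lemma}
\begin{proof}
Note that $\rho\leq n$. Put $C_2=512c_0$ and $\lambda=\rho^2/(C_2n)\leq1/2$. By convexity and \eqref{timeshift},
\[
\Gc(p,\lambda,0)=m_{p,\lambda}(\lambda)\geq2m_{p,\lambda}(2\lambda)-m_{p,\lambda}(4\lambda)\geq2m_p(\lambda)-m_p(7\lambda).
\]
For fixed $\lambda'\in[\lambda,1]$, \eqref{mono} gives $G(p,\lambda',\tau)\leq m_p(4\lambda')+o(1)$, uniformly in $0\leq\tau\leq\lambda'$. Hence, uniformly in these $\tau$,
\begin{equation}\label{doubling}
G(p,\lambda',\tau)\leq G(p,\lambda,0)+2n_p(8\lambda')\log(8\lambda'/\lambda)+o(1).
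\end{equation}

Let $\mathsf m=N^{-1}\log\|u_0\|_{\{|X-p|<\rho/2\}}$. For $|X-p|\geq\rho/2$ we have
\[
\frac{|X-p|_g^2}{8\lambda}\geq\frac{|X-p|_g^2}{16\lambda}+8n .
\]
On the other hand, \eqref{freq} and \eqref{doubling} give $G(p,2\lambda,0)\leq G(p,\lambda,0)+6n$ eventually. So the region $|X-p|\geq\rho/2$ carries a vanishing proportion of the norm that defines $G(p,\lambda,0)$. It follows that $G(p,\lambda,0)\leq\mathsf m+o(1)$.

Let $\lambda_j=4^j\lambda$, and let $J$ be the largest integer with $\lambda_J\leq1$. Since $\lambda_J>1/4$ and $\rho\leq n^{3/2}$, we have $n2^J\geq1$. By \eqref{freq}, $n_p(8\lambda_j)\leq2^{j/2}n$ for $j\leq J$. Thus, eventually,
\[
G(p,\lambda_j,\tau)\leq\mathsf m+Cn2^j\qquad(0\leq j\leq J,\ 0\leq\tau\leq\lambda_j).
\]
Here and below $C=C(d,c_0)$. Set $Z_j=\{(X,\tau):|X-p|\leq2^j\rho,\ 0\leq\tau\leq\lambda_j\}$. On $Z_j$ we have $|X-p|_g^2/(8\lambda_j)\leq Cn$. Using also \eqref{trivial} at $(p,\lambda_J,0)$, we obtain
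\begin{equation}\label{pieces}
\frac1N\log\|u_\tau\|_{\{|X-p|\leq2^j\rho\}}\leq\mathsf m+Cn2^j\quad(0\leq\tau\leq\lambda_j),\qquad\mathsf m\geq-Cn2^J .
\end{equation}

Take $C_1\geq C_2$ and $\ell=C_1n/\rho\geq2$. Outside $Z_j$ we have $\ell|X-p|+\ell^2\tau\geq C_1n2^j$. For each $\tau\geq0$ in the time interval of \eqref{regular}, split the norm in
\[
\frac1N\log\big\|e^{-N(\ell|X-p|+\ell^2\tau)}u_\tau\big\|
\]
into the $J+2$ pieces determined by the sets $Z_j$. By \eqref{pieces}, the piece in $Z_0$ contributes at most $\mathsf m+Cn$, and the piece in $Z_j\setminus Z_{j-1}$ at most $\mathsf m+Cn2^j-C_1n2^{j-1}$. By \eqref{growth} and $\ell\geq2$, the piece outside $Z_J$ contributes at most
\[
3-\tfrac12C_1n2^J\leq\mathsf m+(3+C-\tfrac12C_1)n2^J .
\]
If $C_1$ is large, the whole expression is therefore eventually at most $\mathsf m+C_1n/2$. Replacing $p$ by $p'$ in the weight costs at most $C_1n/2$, and $B(p',\rho)$ contains $\{|X-p|<\rho/2\}$. This is \eqref{regular} for $B(p',\rho)$, with $C_1nN$ in place of $N$.
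\end{proof}

We now prove a parabolic counterpart of the simplex lemma of \cite{L}. The comparison is made with a Gaussian whose pole is shifted in time.

\begin{lemma}\label{simplex}
Let $n_0,\omega\in(0,1)$. There exist $S\geq2$ and $\delta\in(0,n_0)$, depending only on $n_0,\omega,d,c_0$, with the following property. Let $P$ be a finite subset of a cube of radius $\varrho$, let $n\in[n_0,\bar n]$, and assume that
\[
n\leq n_p(s)\leq n+\delta\qquad(p\in P,\ \varrho^2\leq s\leq S^2\varrho^2).
\]
Then $P$ lies in a slab of width $\omega\varrho$.
\end{lemma}
\begin{proof}
The Gaussian exponents, the convexity property and \eqref{timeshift}--\eqref{spaceshift} are invariant under translations and under $(X,p,\lambda,\tau)\mapsto(\varrho X,\varrho p,\varrho^2\lambda,\varrho^2\tau)$. We use nothing else, so we may take $\varrho=1$.

Suppose that the conclusion fails. By John's ellipsoid theorem, the convex hull of $P$ contains a Euclidean ball of radius $\omega/(2d)$. We place its center at the origin. Put $\Gamma=4dc_0$ and $\omega'=\omega/(2d\sqrt{c_0})$. Then $|p|\leq2$ and $|p|_g^2\leq\Gamma$ on $P$. For every $X$, some $p\in P$ satisfies $\langle X,p\rangle_g\geq\omega'|X|_g$. Hence
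\begin{equation}\label{geometry}
\min_{p\in P}|X-p|_g^2\leq|X|_g^2-2\omega'|X|_g+\Gamma .
\end{equation}
Fix
\[
\theta=\Gamma/n_0,\qquad R^2=32(3\bar n+\Gamma),\qquad s=(\theta R/\omega')^2\geq\theta^2 .
\]
Let $S\geq100s$ and $\mathcal E=(\delta+S^{-1/2})\log S$. The constants in $\Oc(\cdot)$ below do not depend on $S$ or $\delta$.

Choose $p_0\in P$ and add a constant to $\Gc$ so that $m_{p_0}(S)=n\log S$. By hypothesis,
\begin{equation}\label{affine}
m_p(s')=n\log s'+\Oc(\mathcal E)
\end{equation}
for $p=p_0$ and $1\leq s'\leq S^2$. Applying \eqref{spaceshift} in both directions with increment $\sqrt S$, we get \eqref{affine} for $p\in P\cup\{0\}$ and $S/2\leq s'\leq4S$. For $p\in P$, the hypothesis then extends it to $1\leq s'\leq S^2$. By \eqref{timeshift}, the same expansion holds for $m_{0,\theta}$ at $S$ and $2S$. Convexity of $m_{0,\theta}$ now yields
\begin{equation}\label{lower}
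\begin{aligned}
\Gc(0,s+\theta,s)=m_{0,\theta}(s+\theta)&\geq n\log(s+\theta)-\Oc(\mathcal E\log S)\\
&\geq n\log s+\frac\Gamma{2s}-\Oc(\mathcal E\log S).
\end{aligned}
\end{equation}

We next bound the same quantity from above. If $|X|_g\leq R\sqrt s$, then $\theta|X|_g/s\leq\omega'$, and \eqref{geometry} gives
\[
\frac{|X|_g^2}{s+\theta}\geq\frac{|X|_g^2-\omega'|X|_g}s\geq\frac{\min_{p\in P}|X-p|_g^2-\Gamma}s .
\]
For the other $X$ we have $|X|_g^2/(8(s+\theta))\geq|X|_g^2/(32s)+R^2/32$. Since $P$ is finite and $N\to\infty$, it follows that
\[
\Gc(0,s+\theta,s)\leq\max\Big\{\max_{p\in P}m_p(s)+\frac\Gamma{8s},\ \Gc(0,4s,s)-\frac{R^2}{32}\Big\}.
\]
By \eqref{timeshift}, \eqref{spaceshift} and \eqref{affine},
\[
\Gc(0,4s,s)\leq m_0(13s)\leq m_{p_0}(14s)+\Gamma\leq n\log s+\frac{R^2}{32}+\Oc(\mathcal E).
\]
Thus $\Gc(0,s+\theta,s)\leq n\log s+\Gamma/(8s)+\Oc(\mathcal E)$. This contradicts \eqref{lower} if we choose first $S$ large and then $\delta$ small.
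\end{proof}

\begin{proof}[Proof of Theorem \ref{subdivision}]
(a) Put $C_0=C_1\bar n$. If the statement failed for some $\rho$, there would be a sequence of counterexamples as above, whose rescaled centers converge to some $p$ with $|p|\leq2$. By \eqref{nbar}, Lemma \ref{criterion} applies with $n=\bar n$. This is a contradiction.

(b) Divide a cube of radius $\varrho$ into $H^d$ equal cubes. A slab of width $\varrho/H$ meets at most $C_dH^{d-1}$ of them. Fix an integer $H\geq2$ with $C_d\leq H^{\sigma/2}$. Put $n=\eta/C_1$, and take $S,\delta$ from Lemma \ref{simplex} with $n_0=n/2$ and $\omega=1/H$. Fix an integer $l$ with $H^{2l}\geq\max\{S^2,\bar n^4/n^5\}$. Set $\varrho_j=H^{-j}$ and $\rho=\varrho_J$, where $J>2l$ is so large that $\rho\leq n^{3/2}$ and
\begin{equation}\label{count}
(J+2)^{\bar n/\delta}\,H^{dl(\bar n/\delta+2)}\,H^{(d-1+\sigma/2)J}\leq\rho^{-(d-1+\sigma)}.
\end{equation}
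All large $J$ are allowed.

Suppose that (b) fails for this $\rho$, and form $\Gc$ from a sequence of counterexamples. Call the center $p$ of one of the $\rho^{-d}$ subcubes of $B(0,1)$ \emph{bad} if $n_p(\varrho_{J-l}^2)>n$. The other centers satisfy \eqref{freq}, by \eqref{nbar} and the choice of $l$. Their cubes are therefore eventually $\eta N$-regular. It remains to bound the number of bad centers by the left-hand side of \eqref{count}.

Assign to each bad center the sequence $v_j=\lfloor n_p(\varrho_j^2)/\delta\rfloor$, $0\leq j\leq J$. It is nonincreasing and takes values in $[0,\bar n/\delta]$. There are at most $(J+2)^{\bar n/\delta}$ such sequences. Fix one that occurs, and let $P$ be the set of bad centers to which it is assigned.

Call $j$ \emph{flat} if $l\leq j\leq J-l$ and $v_{j-l}=v_j$. At most $l(\bar n/\delta+2)$ indices in $\{0,\dots,J-1\}$ are not flat. If $j$ is flat, then $\delta v_j\geq n-\delta\geq n_0$ and
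\[
\delta v_j\leq n_p(s)\leq\delta v_j+\delta\qquad(p\in P,\ \varrho_j^2\leq s\leq S^2\varrho_j^2).
\]
By Lemma \ref{simplex}, inside each $H$-adic cube of radius $\varrho_j$ the set $P$ then meets at most $H^{d-1+\sigma/2}$ cubes of the next generation. For the other indices we use the bound $H^d$. Multiplying over $j$ and summing over the sequences gives the required count.
\end{proof}

\section{Observability inequality}\label{sec:obs}
\subsection{Observation at one time}
We first treat regular cubes for which $N$ is bounded.

\begin{lemma}\label{base}
Let $N,A'\geq1$ and $\alpha'>0$. There is $\eps_1=\eps_1(d,c_0,N,A',\alpha')>0$ with the following property. Let $Q$ be an $N$-regular cube of radius $r$ with
\[
\max\{r,\ h/r,\ k/r^2,\ r^2\|a\|_\infty,\ r^2K\}\leq\eps_1 .
\]
Let $\mu$ be a probability measure on the nodes of $Q$ such that $\mu(B(x,\varrho))\leq A'(\varrho/r)^{d-1+\alpha'}$ for all $x$ and all $\varrho\geq h$. Then $\int|u(0)|\,d\mu\geq\eps_1r^{-d/2}\|u(0)\|_Q$.
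\end{lemma}
\begin{proof}
Otherwise, after translating and dilating by $N/r$, we obtain a sequence with $Q=B(0,N)$ and $\|u(0)\|_Q=1$, along which $h$, $k$, $\|a\|_\infty$, $\operatorname{Lip}\gamma$ and $\int|u(0)|\,d\mu$ tend to zero. Let $U$ be the interpolant of $u$ that is piecewise multilinear in $x$ and piecewise affine in $t$. Put $I=[-1/4,1/4]$ and let $B'$ be the interior of $B(0,3N)$.

By \eqref{regular} and Corollary \ref{local}, $U$ is bounded in $L^\infty(I;H^1(B'))\cap H^1(I;L^2(B'))$. Along a subsequence, $U\to U_\infty$ in $C(I;L^2(B'))$, the $\gamma_i$ converge on $B'$ to positive constants, and $\mu$ converges weakly to a probability measure $\mu_\infty$ on $\overline Q$. Testing the scheme against smooth functions shows that $U_\infty$ solves a heat equation with constant coefficients. Hence $U_\infty(0)$ is real analytic in $B'$, and its norm in $L^2(Q)$ is one. Also, $\mu_\infty(B(x,\varrho))\leq C\varrho^{d-1+\alpha'}$ for all $\varrho>0$.

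For $h\leq\varrho\leq1$, let $U^\varrho(x)$ be the mean of $U(0)$ over $B(x,\varrho)$. At a node $x\in Q$,
\[
|u(x,0)-U^\varrho(x)|\leq C\sum_{i\geq0,\ 2^ih\leq2\varrho}(2^ih)^{1-d}\int_{B(x,2^ih)}|\nabla U(0)| .
\]
The first step of this telescoping sum uses equivalence of norms on the cells adjacent to $x$, and the others use Poincar\'e's inequality. Integrating with respect to $\mu$ and using Fubini's theorem, we get
\[
\int|u(0)-U^\varrho|\,d\mu\leq C\varrho^{\alpha'}\|\nabla U(0)\|_{L^1(B')}\leq C\varrho^{\alpha'} .
\]
For fixed $\varrho$, $U^\varrho\to U_\infty^\varrho$ uniformly on $\overline Q$. Passing to the limit and then letting $\varrho\to0$ gives $\int|U_\infty(0)|\,d\mu_\infty=0$.

Every zero of a nonzero analytic function is a regular zero of one of its derivatives. The zero set of $U_\infty(0)$ therefore lies in a countable union of smooth hypersurfaces. Since $\alpha'>0$, it is $\mu_\infty$-null. This is a contradiction.
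\end{proof}

\begin{proposition}\label{onetime}
There exist $\beta=\beta(d,c_0,\alpha)\in(0,1/2]$ and $C_*=C_*(\Omega,c_0,\alpha,A)\geq2$ such that the following holds. Let $\mu$ be a probability measure on $\M$ satisfying \eqref{Fx}, and let
\begin{equation}\label{range}
C_*(1+\|a\|_\infty^{2/3})\leq K\leq C_*^{-1}(h^2+k)^{-\beta}.
\end{equation}
Then every solution of $\Pc u=0$ in $\M$ that vanishes on $\partial\M$ and is defined at the grid times of $[-1/K,0]$ satisfies
\[
\|u(0)\|_\M\leq e^{C_*K}\int|u(0)|\,d\mu+e^{-K}\max_{-1/K\leq t\leq0}\|u(t)\|_\M .
\]
If $\mu$ also satisfies \eqref{open}, one can take $\beta=1/2$.
\end{proposition}
\begin{proof}
We may assume that $\|u(0)\|_\M=1$ and that the maximum is at most $e^K$. Continue $u$ to $t>0$ with $a=0$, and extend it by reflection. We must prove $\int|u(0)|\,d\mu\geq e^{-CK}$. The constants $C$ below do not depend on $C_*$, which is chosen last.

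Put $\sigma=\alpha/5$ and $\eta=C_0^{-1/\sigma}$. Take $\rho$ from Theorem \ref{subdivision}(b) with $\rho\leq\eta$ and $\rho^\sigma<1/2$. Define $p>0$ and $\beta$ by
\[
C_0^p=\rho^{-\sigma},\qquad\frac1{2\beta}=2+\frac p\sigma .
\]
Note that $\eta^p=\rho$. Let $\eps_0\leq1$ be valid in Theorem \ref{subdivision}(b), and in part (a) for the ratios $\rho$ and $1$. Set $r_0=\min\{\eps_0/c_0,1/(2A)\}$.

\emph{Step 1: cubes of fixed size.} Tile $\mathbb R^d$ by cubes of radius $r_0$. At most $C$ tiles meet $\Omega$, and one of them has $\|u(0)\|_Q\geq1/C$. By periodicity, $\|e^{-|\cdot-x_Q|}u(t)\|\leq Ce^K$, so this tile is $2K$-regular. For $K\leq N\leq CK$ and large $C_*$ we have $\eps(r_0,N)\leq\eps_0$. This only needs \eqref{range} with $\beta=1/2$.

Pass from a tile to its neighbors by Theorem \ref{subdivision}(a) and \eqref{loss}. We find $N_0=CK\geq K$ such that every tile $Q$ meeting $\Omega$ is $N_0$-regular and satisfies
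\begin{equation}\label{top}
\|u(0)\|_Q\geq e^{-CK}.
\end{equation}

Suppose first that \eqref{open} holds. Then some tile $Q$ lies in the cube on which $\mu\geq h^d/A$. Apply \eqref{smoothing}, after dilation by $K$, on $CK^d$ cubes covering $\overline\Omega$. This gives $\|\nabla u(0)\|_{\overline\Omega}\leq e^{CK}$. By the Sobolev inequality for the multilinear interpolant, the discrete $L^{p'}$ norm of $u(0)$ on $\M$ is at most $e^{CK}$ for some $p'>2$. H\"older's inequality and \eqref{top} then bound the discrete $L^1(Q)$ norm from below by $e^{-CK}$. This proves the last assertion.

In the general case, choose a tile $Q_0$ with $\mu(Q_0)\geq1/C$.

\emph{Step 2: labels.} Let $J$ be the largest integer with $C_0^J\leq N_0$. Subdivide $Q_0$ repeatedly with ratio $\rho$. The cubes of generation $j\leq J$ have radius $r_j=\rho^jr_0$. We give each cube a label $N(Q)$, starting with $N(Q_0)=N_0$, and we call $Q$ \emph{high} if $N(Q)\geq1/(\eta\eps_0)$. A child of $Q$ receives the label $\eta N(Q)$ if $Q$ is high and the child is $\eta N(Q)$-regular. Otherwise it receives the label $C_0N(Q)$.

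A label $N$ of generation $j$ satisfies $N\geq1/\eps_0$ and $\eta^jN_0\leq N\leq C_0^jN_0$. Since $\rho\leq\eta$ and $1/\rho=C_0^{p/\sigma}$,
\begin{equation}\label{ratio}
K\leq\frac N{r_j}\leq\frac{N_0}{r_0}\Big(\frac{C_0}\rho\Big)^J\leq CK^{1/(2\beta)}\leq\frac C{C_*}(h^2+k)^{-1/2}.
\end{equation}
Together with $\|a\|_\infty^2\leq K^3$, this gives $\eps(r_j,N)\leq\eps_0$ and $r_J\geq h$ for large $C_*$. By induction and Theorem \ref{subdivision}(a), every cube $Q$ is $N(Q)$-regular.

\emph{Step 3: choice of a cube.} Put $D=d-1+3\sigma$. For $Q$ of generation $j$, define
\[
W(Q)=\mu(Q)\,r_j^{-D}N(Q)^{-p}.
\]
A high cube $Q$ of generation $j<J$ with $\mu(Q)>0$ has a child with a larger value of $W$. Otherwise, summing the masses of the children and using Theorem \ref{subdivision}(b), we would get
\[
1\leq\rho^{-(d-1+\sigma)}\rho^DC_0^p+\rho^{-d}\rho^D\eta^p=\rho^\sigma+\rho^{3\sigma}<1 .
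\]
On the other hand, \eqref{Fx} gives $W(Q)\leq Ar_j^{2\sigma}N(Q)^{-p}$, while $W(Q_0)\geq N_0^{-p}/C$. Consequently
\begin{equation}\label{decay}
W(Q)\geq W(Q_0)\quad\Longrightarrow\quad N(Q)\leq CC_0^{-2j}N_0,\quad C_0^j\leq CN_0^{1/2},\quad j<J,
\end{equation}
where the last inequality holds because $K\geq C_*$ is large.

Start from $Q_0$ and pass to a child with larger $W$ as long as the current cube is high. By \eqref{decay}, this stops at a cube $Q_1$ that is not high. Let $Q_*$ maximize $W$ among $Q_1$ and its descendants of generation at most $J$. Denote its generation by $j_*$ and its radius by $r_*$. By \eqref{decay} we have $j_*<J$, so maximality shows that $Q_*$ is not high. Hence $Q_*$ is $1/(\eta\eps_0)$-regular.

By \eqref{decay}, the labels on the chain from $Q_0$ to $Q_1$ have sum at most $CK$. Those on the chain from $Q_1$ to $Q_*$ have sum at most $CC_0^{j_*}\leq CK$. Applying \eqref{loss} along both chains and using \eqref{top}, we obtain the first of the two bounds
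\begin{equation}\label{mass}
\|u(0)\|_{Q_*}\geq e^{-CK},\qquad\mu(Q_*)\geq r_*^DN_0^{-p}/C\geq e^{-CK}.
\end{equation}
The second follows from $W(Q_*)\geq W(Q_0)$ and \eqref{ratio}.

\emph{Step 4: the restricted measure.} Let $\mu_*=\mu|_{Q_*}/\mu(Q_*)$. By maximality, a descendant $Q$ of $Q_*$ of generation $j_*+i\leq J$ satisfies
\[
\mu_*(Q)\leq\rho^{iD}C_0^{ip}=\rho^{i(d-1+2\sigma)} .
\]
Therefore
\begin{equation}\label{localF}
\mu_*(B(x,\varrho))\leq C(\varrho/r_*)^{d-1+2\sigma}
\end{equation}
for $\varrho\geq r_J$. For $h\leq\varrho\leq r_J$ we have $\varrho^{2\sigma}\leq C_0^{-2pJ}\leq CN_0^{-2p}$. Then \eqref{Fx} and \eqref{mass} give $\mu_*(B(x,\varrho))\leq C(\varrho/r_*)^D$. So \eqref{localF} holds for all $\varrho\geq h$.

By \eqref{ratio}, $r_*\leq C/K$ and $(h^2+k)^{1/2}/r_*\leq C/C_*$. Also $r_*^2\|a\|_\infty\leq CK^{-1/2}$. For large $C_*$, Lemma \ref{base} thus applies to $Q_*$ and $\mu_*$. Together with \eqref{mass}, it yields $\int|u(0)|\,d\mu\geq e^{-CK}$.
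\end{proof}

\subsection{Relaxed observability and proof of the main result}
\begin{theorem}\label{observability}
Under the assumptions of either part of Theorem \ref{main}, and with its notation, every solution of \eqref{adjoint} satisfies
\[
\|\trp q(0)\|_\M\leq e^{2T\|a\|_\infty}\Big(e^{C\Theta}\int_{\M\times\Nc^*}b\,|q|+\sqrt\phi\,\|q_T\|_\M\Big).
\]
\end{theorem}
\begin{proof}
Let $u(t)=q(T+k/2-t)$, and transport $\nu$ and $\mu_t$ to $\Nc$ by the same change of time. Put
\[
E(t)=e^{-2t\|a\|_\infty}\|u(t)\|_\M,\qquad Y(t)=\int|u(t)|\,d\mu_t .
\]
We have $(1-k\|a\|_\infty)\|u(t)\|_\M\leq\|u(t-k)\|_\M$ and $k\|a\|_\infty\leq1/2$, so $E$ is nonincreasing. Extend it to $[0,T]$ by $E(t)=E(k\lceil t/k\rceil)$.

Let $K_0=C_3\Theta$, with $C_3\geq C_*$ to be fixed, and $\bar K=\Lambda/C_*$. The assumption $\Lambda\geq C\Theta$ ensures $\bar K\geq K_0$. By Proposition \ref{onetime},
\begin{equation}\label{step}
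E(t)\leq e^{C_*K}Y(t)+e^{-K}E(t-1/K)\qquad(K_0\leq K\leq\bar K,\ t\geq1/K,\ \nu(t)>0).
\end{equation}
Let $F$ be the set of times with $\nu(t)>0$ and $Y(t)<\frac12e^{-C_*K_0}E(T)$. If $\nu(F)\leq1/2$, then
\[
\int b|q|=\sum_t\nu(t)Y(t)\geq\tfrac14e^{-C_*K_0}E(T),
\]
and we are done.

Assume that $\nu(F)>1/2$. Define
\[
K_{j+1}=\min\Big\{\bar K,\Big(1+\frac1{2C_*}\Big)K_j\Big\},\qquad S_j=\frac12\sum_{i<j}K_i,
\]
so that $C_*K_j\leq C_*K_0+S_j$. Let $t_0=\max F$. Let $t_{j+1}$ be the largest element of $F$ not exceeding $t_j-1/K_j$, as long as there is one, and let $t_J$ be the last term.

We claim that $E(t_j)\geq e^{S_j}E(T)$ for $j\leq J$. This is clear for $j=0$. If it holds for some $j<J$, then $e^{C_*K_j}Y(t_j)\leq E(t_j)/2$. So \eqref{step} gives $E(t_{j+1})\geq\frac12e^{K_j}E(t_j)\geq e^{K_j/2}E(t_j)$, which proves the claim.

The intervals $(t_j-1/K_j,t_j]$, $j\leq J$, cover $F$ and have length at least $k$. Let $\bar J$ be the number of $j<J$ with $K_j=\bar K$. By \eqref{Ft},
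\[
\frac12\leq A\sum_{j\leq J}(TK_j)^{-\kappa}\leq C(TK_0)^{-\kappa}+A\bar J(T\bar K)^{-\kappa},
\]
with $C$ independent of $C_3$. Since $TK_0\geq C_3$, the first term on the right is at most $1/4$ for large $C_3$. Thus $S_J\geq\bar J\bar K/2\geq T^\kappa\bar K^{1+\kappa}/(8A)$, and
\[
E(T)\leq e^{-S_J}E(0)\leq\sqrt\phi\,\|q_T\|_\M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the linear form $(q,q_T)\mapsto-\langle y_0,\trp q(0)\rangle$ on the solutions of \eqref{adjoint}. We view these pairs as a subspace of $L^1(b)\times L^2(\M)$. By Theorem \ref{observability} and the Hahn--Banach theorem, there exist $v$ and $z$ with
\[
\|v\|_\infty\leq e^{C\Theta+2T\|a\|_\infty}\|y_0\|_\M,\qquad\|z\|_\M\leq e^{2T\|a\|_\infty}\sqrt\phi\,\|y_0\|_\M,
\]
such that $-\langle y_0,\trp q(0)\rangle=\int bvq-\langle z,q_T\rangle$ for all $q_T$. Comparison with \eqref{duality} gives $y(T)=z$, which proves \eqref{bounds}.
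\end{proof}

\section{Concluding remarks and perspectives}\label{sec:concl}
Theorem \ref{main} and Remark \ref{sharp} determine the spatial Frostman exponents that guarantee $\phi$-null controllability of \eqref{controlled}. They also show that, for $\Delta t\leq h^2$, the worst-case remainder lies between two exponentials of negative powers of $h$. We do not determine the best power. The exponent $\beta$ given by the proof is small, and we do not know whether the upper bound $\alpha/2$ is attained. The dependence of the cost on $T$ and $a$ is explicit and has the same form as for open sets. Its dependence on $A$ is not explicit, because Lemma \ref{base} is proved by compactness.

The shape of $\Omega$ and the diagonal form of the diffusion allow the reflection made in Section \ref{sec:weighted}. It would be interesting to treat other domains and unstructured meshes, for which a version of Proposition \ref{gauss} is the main missing ingredient.

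\section{Proof of the Carleman estimate}\label{sec:proof}
\subsection*{Outline of the proof}
We first consider an operator with constant coefficients. For its conjugate $\Pc_\Phi$, the cross-product $\|\Pc_\Phi f\|^2-\|\Pc_\Phi^*f\|^2$ is given by an exact formula, whose leading term is the Hessian of $\Phi$. We then use the classical device of freezing the coefficients, on cubes of size a large multiple of $\sqrt N$.

In this section norms and scalar products are taken in space and time, and constants depend only on $d,c_0,R,\eta$. We write $\eps$ for the number $\eps_c$ in \eqref{small}, which is taken small. Near the support of $w$, the derivatives of $\Phi$ of order $j$ are $\Oc(N^{1-j})$ for $1\leq j\leq4$. By \eqref{weight},
\begin{equation}\label{derivatives}
\Phi_i:=\partial_{x_i}\Phi=\frac{X_i-p_i}{4g_is},\qquad\Phi_t:=\partial_t\Phi=2\sum_ig_i\Phi_i^2-\psi'(s).
\end{equation}

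\subsection{Conjugated operator}
Let $\bar\gamma_i=g_i+\Oc(\eps)$ be constants. Set
\[
\Pc_0=\partial-\sum_i\bar\gamma_iD_i^2,\qquad\Pc_\Phi=e^{-\Phi}\Pc_0e^\Phi,\qquad f=e^{-\Phi}w,
\]
\[
[f]^2=\|f\|^2+\|\partial f\|^2+\sum_i\big(\|\nabla_if\|^2+\|D_i^2f\|^2\big).
\]
With $E_\pm=e^{\Phi(x\pm he_i,t)-\Phi(x,t)}$, we have the exact formulas
\begin{align*}
e^{-\Phi}D_i^2(e^\Phi f)&=\frac{E_++E_-}2D_i^2f+\frac{E_+-E_-}h\Big(\nabla_if-\frac h2D_i^2f\Big)+\frac{E_++E_--2}{h^2}f,\\
e^{-\Phi}\partial(e^\Phi f)&=\partial f+\frac{1-e^{-k\partial\Phi}}k(f-k\partial f).
\end{align*}
Taylor's formula gives
\begin{equation}\label{conjugate}
\Pc_\Phi f=\partial f+\Phi_tf-\sum_ig_i\big(D_i^2f+2\Phi_i\nabla_if+\Phi_i^2f\big)+\mathcal R,\qquad\|\mathcal R\|\leq C\eps[f].
\end{equation}
The Fourier symbol of $\partial$ has nonnegative real part, and those of the operators $-D_i^2$ are nonnegative. Hence
\[
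\Big\|\partial f-\sum_ig_iD_i^2f\Big\|^2\geq\|\partial f\|^2+\sum_ig_i^2\|D_i^2f\|^2 .
\]
Together with \eqref{conjugate} and $\|\nabla_if\|^2\leq\|f\|\,\|D_i^2f\|$, this yields
\begin{equation}\label{maxreg}
[f]\leq C(\|\Pc_\Phi f\|+\|f\|).
\end{equation}

Let $\zeta$ be a bounded coefficient with first derivatives $\Oc(1/N)$. The identities $2f\partial f=\partial(f^2)+k(\partial f)^2$ and $2f\nabla_if=\nabla_i(f^2)-h(\nabla_if)^2$ show, after summation by parts, that
\begin{equation}\label{skew}
|\langle\zeta f,\partial f\rangle|+|\langle\zeta f,\nabla_if\rangle|\leq C\eps[f]^2 .
\end{equation}
From \eqref{derivatives}, \eqref{conjugate} and \eqref{skew} we obtain
\begin{equation}\label{multiplier}
\langle\Pc_\Phi f,f/s\rangle=\iint\frac1s\Big(\sum_ig_i\big(|\nabla_if|^2+\Phi_i^2f^2\big)-\psi'f^2\Big)+\Oc(\eps)[f]^2 .
\end{equation}

\subsection{Estimate for the cross-product}
Write $z=(x,t)$ and
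\[
\Pc_0w(z)=\sum_\xi c_\xi\big(w(z+\xi)-w(z)\big).
\]
Here $\xi$ runs over the vectors $(\pm he_i,0)$, with $c_\xi=-\bar\gamma_i/h^2$, and the vector $(0,-k)$, with $c_\xi=-1/k$. In all cases $|c_\xi||\xi|^2\leq C$. Put
\[
\Phi_{\xi\xi'}(z)=\Phi(z+\xi+\xi')-\Phi(z+\xi)-\Phi(z+\xi')+\Phi(z).
\]
Expand $\|\Pc_\Phi f\|^2$ and $\|\Pc_\Phi^*f\|^2$ as double sums over the shifts, including the zero shift. In the term $(\xi,\xi')$ of the second sum, replace $z$ by $z+\xi+\xi'$. The terms containing a zero shift cancel, and we get
\begin{equation}\label{identity}
\|\Pc_\Phi f\|^2-\|\Pc_\Phi^*f\|^2=\iint e^{-2\Phi(z)}\sum_{\xi,\xi'}c_\xi c_{\xi'}\big(1-e^{2\Phi_{\xi\xi'}(z)}\big)w(z+\xi)w(z+\xi').
\end{equation}

Let $U=\sum_\xi|w(z+\xi)|$ and $V=\sum_\xi c_\xi w(z+\xi)\,\xi\in\mathbb R^{d+1}$. Since $|\Phi_{\xi\xi'}|\leq C|\xi||\xi'|/N$, replacing $1-e^{2\Phi_{\xi\xi'}}$ by $-2\Phi_{\xi\xi'}$ changes the double sum by $\Oc(N^{-2})U^2$.

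For fixed $z$ and smooth $F$, Taylor's formula gives
\[
\mathcal L(F):=\sum_\xi c_\xi w(z+\xi)\big(F(\xi)-F(0)\big)=F'(0)V+\Oc(U\sup|F''|).
\]
Let $H(\xi)=\mathcal L(\Phi(z+\xi+\cdot))$. Applying this expansion to the first and second derivatives of $\Phi$, we find $H'(0)=\Phi''(z)V+\Oc(N^{-2})U$ and $H''=\Oc(N^{-2})(|V|+U)$. Applying it to $H$, we conclude that
\[
\sum_{\xi,\xi'}c_\xi c_{\xi'}\Phi_{\xi\xi'}\,w(z+\xi)w(z+\xi')=\mathcal L(H)=\Phi''(V,V)+\Oc(N^{-2})(|V|+U)^2 .
\]

The spatial components of $V$ are $-\bar\gamma_i(w(x+he_i,t)-w(x-he_i,t))/h$, and its time component is $w(x,t-k)$. Therefore $\|e^{-\Phi}U\|\leq C\|f\|$ and $\|e^{-\Phi}V-V_0\|\leq C\eps[f]$, where
\[
V_0=\Big(\big(-2g_i(\nabla_if+\Phi_if)\big)_{i=1}^d,\ f\Big).
\]
Dropping $\|\Pc_\Phi^*f\|^2$ in \eqref{identity}, we obtain
\[
N\|\Pc_\Phi f\|^2\geq-2\iint N\Phi''(V_0,V_0)-C\eps[f]^2 .
\]
The Hessian of $(Y,s)\mapsto Y^2/s$ in the direction $(\dot Y,\dot s)$ equals $2(\dot Y-Y\dot s/s)^2/s$. Using this with $\dot s=-f$, together with \eqref{derivatives}, we get
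\[
N\Phi''(V_0,V_0)=\frac1s\sum_ig_i(\nabla_if-\Phi_if)^2+\psi''f^2 .
\]
By \eqref{skew} and \eqref{multiplier}, the integral of this expression is
\[
\langle\Pc_\Phi f,f/s\rangle+\iint(\psi''+\psi'/s)f^2+\Oc(\eps)[f]^2 .
\]
It follows that
\[
N\|\Pc_\Phi f\|^2\geq2\eta\|f\|^2-2R\|\Pc_\Phi f\|\,\|f\|-C\eps[f]^2 .
\]
For small $\eps$, Young's inequality and \eqref{maxreg} give $[f]^2\leq CN\|\Pc_\Phi f\|^2$. Returning to $w$, we have proved
\begin{equation}\label{frozen}
\|w\|_*^2:=\|e^{-\Phi}w\|^2+\sum_i\big(\|e^{-\Phi}\nabla_iw\|^2+\|e^{-\Phi}D_i^2w\|^2\big)\leq CN\|e^{-\Phi}\Pc_0w\|^2 .
\end{equation}

\subsection{Variable coefficients}
Put $\ell=(N/\eps)^{1/2}$. By \eqref{small}, $\ell\operatorname{Lip}\gamma\leq1/\ell$ and $\|a\|_\infty\leq1/\ell$. Take smooth functions $\chi_j(x)$ with $\sum_j\chi_j^2=1$, whose supports have diameter at most $C\ell$ and bounded overlap, and whose first and second derivatives are $\Oc(1/\ell)$.

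For each $j$ with $\chi_jw\neq0$, let $\Pc_0^j$ be the operator $\Pc_0$ with $\bar\gamma_i=\gamma_i(x_j)$, where $x_j$ is a point of the spatial support of $\chi_jw$. Since $|x_j|\leq RN$, we have $\bar\gamma_i=g_i+\Oc(\eps)$. Moreover,
\[
\Big|\Ac w(x)+\sum_i\gamma_i(x)D_i^2w(x)\Big|\leq C\operatorname{Lip}\gamma\sum_i\big(|\nabla_iw(x)|+|\nabla_iw(x-he_i)|\big).
\]
Thus $\Pc_0^j(\chi_jw)-\chi_j\Pc w$ is a combination of $w$, $\nabla_iw$ and $D_i^2w$, evaluated at a node and its neighbors, with coefficients $\Oc(1/\ell)$. The weight $e^{-\Phi}$ takes comparable values at neighboring nodes. Applying \eqref{frozen} to each $\chi_jw$ and summing, we obtain
\[
\|w\|_*^2\leq C\sum_j\|\chi_jw\|_*^2\leq CN\|e^{-\Phi}\Pc w\|^2+CN\ell^{-2}\|w\|_*^2 .
\]
Since $N\ell^{-2}=\eps$, the last term is absorbed for small $\eps$. This proves Theorem \ref{carleman}. \qed

\end{document}
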